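# Cost-sensitive One-versus-one Classification without the Sum over Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-sensitive one-versus-one (CSOVO) reduces a $K$-class task to one weighted binary task for each pair of classes. Its guarantee (Lin, 2014) bounds the excess cost by twice the sum of all $K(K-1)/2$ pairwise errors. We show that the sum can be removed by retraining the same pairwise tasks with new weights. Against any reference family of binary classifiers, the new guarantee charges at most two of the pairwise mistakes on each example, and none when the best label wins all its comparisons. The leading factor is $2-2/K$, and the additive term after $T$ rounds is $O(\sqrt{\log K/T})$. The result rests on a randomized decoding rule that we call lottery pivoting. We prove that the factor is optimal among pairwise reductions for every $K$, and that the number of rounds is optimal up to a constant for large $K$. We also give a task on which the cost of the new algorithm tends to zero, while CSOVO, weighted all-pairs and the all-pair filter tree pay a constant.

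**Keywords:** cost-sensitive classification, one-versus-one, learning reductions, oracle inequality

## 1. Introduction

When a system refers a patient to one of many clinics, choosing a neighboring specialty costs little, while choosing an unrelated one can cost a great deal. Cost-sensitive classification models such tasks by attaching a cost to every possible prediction on every example. Reducing the task to comparisons between two classes is attractive, because a simple model can often separate two classes even when it cannot separate two large groups of classes (Daniely et al., 2012).

Existing pairwise reductions fall into two groups. The first trains all classifiers at once. It includes weighted all-pairs (WAP; Beygelzimer et al., 2005) and CSOVO (Lin, 2014). The second trains them in rounds. It includes the all-pair filter tree (APFT) and error-correcting tournaments (Beygelzimer et al., 2009). For general costs, the guarantees multiply the binary error rate by a factor of order $K^2$ for CSOVO, and of order $K$ for WAP and APFT. Error-correcting tournaments reach a constant factor for regular classification.

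The main theorem of Lin (2014, Theorem 9) states that voting with a family $h$ of pairwise classifiers has excess cost at most $2S(h)$. Here $S(h)$ is the expected sum of the cost gaps over all wrongly ordered pairs. With optimal binary learners for a hypothesis class $\mathcal H$, the guarantee is therefore

$$\text{excess cost}\le 2\inf_{h\in\mathcal H}S(h).$$

This sum counts many mistakes that cannot affect the prediction. It can be of order $K^2$ for costs in $[0,1]$, even when the best label wins every comparison in which it takes part.

In this paper, we give an iterated version of CSOVO, called ICSOVO. For costs in $[0,1]$ and the same learners, it achieves

$$\text{excess cost}\le\Big(2-\frac2K\Big)\inf_{h\in\mathcal H}U(h)+4\sqrt{\frac{\ln K}{T}}.$$

The *rival cost* $U(h)$ is at most $S(h)$, and on each example it is bounded by just two terms of that sum. When $h$ comes from scores, $U(h)$ is the expected excess cost of the worst label ranked at or above the best label. In regular classification, this is simply the multiclass error of the scores. To our knowledge, this is the first bound of its kind for general example-dependent costs. We complement it with matching lower bounds.

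Section 2 fixes the setup. Section 3 develops lottery pivoting, and Section 4 uses it to derive ICSOVO and its guarantee. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Setup

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and put $\rho_K=2-2/K$. We write $[\![\cdot]\!]$ for an indicator and $z_+=\max(z,0)$.

**Definition 1 (cost-sensitive classification)** *Examples $(\mathbf x,y,\mathbf c)\in\mathcal X\times\mathcal Y\times\mathbb R^K$ are drawn from a distribution $\mathcal D_c$, where $y$ is a label of minimum cost. The cost of a classifier $g$ is $E(g,\mathcal D_c)=\mathbb E\,\mathbf c[g(\mathbf x)]$. The expectation includes any internal randomness of $g$.*

We subtract $\mathbf c[y]$ from every cost vector, so that $\mathbf c[y]=0$ throughout. Thus $E(g,\mathcal D_c)$ is the excess cost bounded by Lin (2014). Let $c_{\max}=\max_j\mathbf c[j]$ and $R=\mathbb E\,c_{\max}$, and assume $0<R<\infty$. For a distribution $\mathcal D$ of weighted binary examples $(\mathbf x,\ell,w)$, we write $E(g,\mathcal D)=\mathbb E\,w[\![g(\mathbf x)\ne\ell]\!]$.

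**Definition 2 (pairwise family)** *A comparison matrix is a matrix $q\in[0,1]^{K\times K}$ with $q_{ii}=1$ and $q_{ij}+q_{ji}=1$ for $i\neq j$. A pairwise family is a collection $h=\{h^{(i,j)}\colon\mathcal X\to\{i,j\}\}_{i<j}$. It defines a zero-one comparison matrix $h(\mathbf x)$: for $i\ne j$, we have $h_{ij}(\mathbf x)=1$ when the classifier for $\{i,j\}$ returns $i$. We then say that $i$ beats $j$.*

Given hypothesis classes $\mathcal H^{(i,j)}$, we write $h\in\mathcal H$ when every $h^{(i,j)}\in\mathcal H^{(i,j)}$. A family is *ranked* if every $h(\mathbf x)$ is a linear order.

**Definition 3 (rival cost)** *A label $j$ is a rival on $(\mathbf x,y,\mathbf c)$ if $h_{jk}(\mathbf x)=h_{ky}(\mathbf x)=1$ for some $k$. The rival cost of $h$ is*

$$U(h)=\mathbb E\max\{\mathbf c[j]\colon j\text{ is a rival}\}.$$

Because the diagonal entries are 1, the rivals are $y$, the labels that beat $y$, and the labels that beat one of the latter. The remaining labels are those *covered* by $y$ in the sense of Miller (1980). If $y$ wins all its comparisons, it is the only rival, and the example contributes nothing.

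For a ranked family, the rivals are the labels at or above $y$. Suppose that the ranking comes from scores $f_1,\dots,f_K$. Under regular classification costs, $U(h)$ is then the error of $\operatorname{argmax}_j f_j$. Under general costs, it is at most the structured hinge risk $\mathbb E\max_j(\mathbf c[j]+f_j(\mathbf x)-f_y(\mathbf x))$, since every rival has $f_j\ge f_y$.

## 3. Lottery Pivoting

Our algorithm will average several pairwise families into one comparison matrix $q$, from which it must choose a label. For regular costs, a factor of 2 is easy to obtain: return the label that wins all its comparisons by a strict majority, if there is one. General costs are harder, because $y$ may lose often to other cheap labels. The decoder must still avoid the expensive labels, without knowing $y$ or which labels are expensive.

We use a variant of the maximal lottery (Fishburn, 1984).

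**Lemma 4 (lottery)** *For every comparison matrix $q$ and every set $A$ of $n\ge1$ labels, there is a distribution $p$ on $A$ such that*

$$\sum_{k\in A}p_kq_{ki}\ge\frac{n+1}{2n}\qquad\text{for all }i\in A.\tag{1}$$

**Proof** Every distribution $\pi$ on $A$ satisfies

$$\pi^\top q\pi=\sum_i\pi_i^2+\sum_{i<j}\pi_i\pi_j=\frac{1+\sum_i\pi_i^2}{2}\ge\frac{n+1}{2n}.$$

By the minimax theorem, $\max_p\min_\pi p^\top q\pi=\min_\pi\max_p p^\top q\pi\ge\min_\pi\pi^\top q\pi$. ■

Such a $p$ can be found by linear programming. Algorithm 1 draws its pivots from it.

> **Algorithm 1: Lottery Pivoting**
>
> Given $q$, start with $A=\mathcal Y$.
>
> 1. Draw a pivot $k$ from a distribution on $A$ that satisfies (1). Independently, draw $\theta$ uniformly from $(0,1)$.
> 2. Let $A'=\{i\in A\colon q_{ki}<\theta\}$.
> 3. If $A'$ is empty, return $k$. Otherwise replace $A$ by $A'$ and go to step 1.

Since $q_{kk}=1$, the pivot is always removed, so there are at most $K$ iterations. For a label $y$ and a nonempty set $J\subseteq\mathcal Y\setminus\{y\}$, define

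$$\phi(q;y,J)=\max_{j\in J,\ k\notin J}\,(q_{ky}-q_{kj}).$$

This quantity measures how far $y$ is from covering all of $J$.

**Theorem 5 (rounding)** *For every $q$, $y$ and $J$ as above, Algorithm 1 returns a label in $J$ with probability at most $\rho_K\,\phi(q;y,J)$.*

**Proof** Write $\phi=\phi(q;y,J)$. Taking $k=y$ in its definition gives

$$0\le q_{jy}\le\phi\qquad\text{for all }j\in J.\tag{2}$$

We prove by induction on $n$ that, starting from any set $A\ni y$ of size $n$, the probability is at most $(2-2/n)\phi$. For $n=1$, the algorithm returns $y$.

Let $n\ge2$. Consider first the event that $y\notin A'$ and the final output lies in $J$. It requires $\theta\le q_{ky}$. Condition on the pivot $k$.

- If $k\in J$, the event has probability at most $q_{ky}\le\phi$ by (2).
- If $k\notin J$, the output can lie in $J$ only if $A'$ meets $J$. The event therefore requires $\min_{j\in J}q_{kj}<\theta\le q_{ky}$, which has probability at most $\phi$.

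Next, (1) shows that $y\in A'$ with probability at most $(n-1)/(2n)$. In that case $1\le|A'|\le n-1$, and the induction hypothesis applies. The total probability is at most

$$\phi+\frac{n-1}{2n}\Big(2-\frac2{n-1}\Big)\phi=\Big(2-\frac2n\Big)\phi.\qquad■$$

Random pivoting in tournaments was analyzed by Ailon et al. (2008) and applied to learning reductions by Ailon and Mohri (2008). Sharing a random threshold among all labels is familiar from metric rounding (Călinescu et al., 2001). Here the shared threshold avoids a sum over $J$, and the lottery keeps the expected number of iterations involving $y$ below two. A related factor of 2 appears in recent work on fractional packings of directed cycles (Bang-Jensen et al., 2026).

To pass from sets to costs, we integrate over cost levels, as in the analysis of WAP. For $0\le u<c_{\max}$, let $J_u=\{j\colon\mathbf c[j]>u\}$. This set is nonempty and does not contain $y$. Put

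$$\Phi(q;y,\mathbf c)=\int_0^{c_{\max}}\phi(q;y,J_u)\,du.$$

**Corollary 6 (cost of rounding)** *The expected cost of the label returned by Algorithm 1 is at most $\rho_K\Phi(q;y,\mathbf c)$. Moreover, every pairwise family satisfies $\mathbb E\,\Phi(h(\mathbf x);y,\mathbf c)=U(h)$.*

**Proof** The expected cost equals $\int_0^{c_{\max}}\Pr(\text{output}\in J_u)\,du$, so Theorem 5 gives the first claim.

For a zero-one matrix $h$, we have $\phi(h;y,J)\in\{0,1\}$. If the value is 1, then $h_{ky}=1$ and $h_{kj}=0$ for some $j\in J$ and $k\notin J$, so $j$ is a rival. Conversely, let $j\in J$ be a rival through $k$. If $k\notin J$, then $h_{ky}-h_{kj}=1$. If $k\in J$, then (2) gives $\phi\ge h_{ky}=1$. Hence $\phi(h;y,J_u)$ is the indicator that some rival costs more than $u$. Integration proves the second claim. ■

## 4. Iterated Cost-Sensitive One-Versus-One

We first relate the rival cost to the CSOVO bound. We then show how to compete with the smallest rival cost using only pairwise learners.

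### 4.1. Original Cost-sensitive One-versus-one

For each pair $\{i,j\}$, CSOVO labels an example by the cheaper class and gives it weight $|\mathbf c[i]-\mathbf c[j]|$. The total weighted error of a family $h$ on these tasks is

$$S(h)=\mathbb E\sum_{i\ne j}(\mathbf c[j]-\mathbf c[i])_+\,h_{ji}(\mathbf x).$$

Let $g_h(\mathbf x)$ be a label with the most wins in $h(\mathbf x)$. Theorem 9 of Lin (2014) is the inequality $E(g_h,\mathcal D_c)\le2S(h)$.

**Proposition 7 (voting)** *Every pairwise family satisfies*

$$E(g_h,\mathcal D_c)\le U(h)\le\min\Big\{S(h),\ 2\,\mathbb E\max_{i\ne j}(\mathbf c[j]-\mathbf c[i])_+\,h_{ji}(\mathbf x)\Big\}.$$

**Proof** If $j$ is not a rival, then $y$ beats $j$ and every label that $j$ beats. So $y$ has more wins than $j$. It follows that $g_h(\mathbf x)$ is a rival.

If $j$ is a rival through $k$, then

$$\mathbf c[j]\le(\mathbf c[j]-\mathbf c[k])_+\,h_{jk}(\mathbf x)+(\mathbf c[k]-\mathbf c[y])_+\,h_{ky}(\mathbf x).$$

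The nonzero terms on the right are distinct terms of the sum defining $S(h)$, and there are at most two. ■

The first step is the classical argument of Landau (1953), which Ajtai et al. (2009) used for selection with imprecise comparisons. It already halves the constant in Lin's bound. However, CSOVO trains its classifiers to minimize $S$, and a minimizer of $S$ need not have a small rival cost. Since $U$ is not a sum over pairs, we cannot hand it directly to the binary learners.

### 4.2. Iterated Reweighting

At each cost level, $\phi$ is a maximum of linear functions of $q$. We track the maximum by exponential weights (Freund and Schapire, 1997), separately for every example and level. Using online optimization to construct the tasks of a base learner is standard in agnostic boosting (Raman and Tewari, 2022).

Fix $T\ge1$ and $\eta=2\sqrt{\ln K/T}$. Suppose that the families $g^1,\dots,g^{t-1}$ have been learned. For an example $(\mathbf x,y,\mathbf c)$ and a level $u\in[0,c_{\max})$, define a probability distribution on the pairs $(j,k)$ with $j\in J_u$ and $k\notin J_u$ by

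$$\lambda_t^u(j,k)\ \propto\ \exp\Big(\eta\sum_{s<t}\big(g^s_{ky}(\mathbf x)-g^s_{kj}(\mathbf x)\big)\Big).$$

Extend it by zero to all other pairs, and let $\mu_t(j,k)=\int_0^{c_{\max}}\lambda_t^u(j,k)\,du$. Then $\sum_{j,k}\mu_t(j,k)=c_{\max}$, and $\mu_t(j,k)=0$ unless $\mathbf c[j]>\mathbf c[k]$.

Write each unordered pair of distinct labels as $(a,b)$, where $b$ is its *target*. The target is $y$ if $y$ belongs to the pair. Otherwise it is the cheaper label, with ties broken by index. Give the binary example $(\mathbf x,b)$ the weight

$$w_t(a,b)=\mu_t(a,b)+[\![b=y]\!]\sum_j\mu_t(j,a).\tag{3}$$

In words, the mass $\mu_t(j,k)$ asks $k$ to beat $j$ and, if $k\ne y$, also asks $y$ to beat $k$. The binary labels are those of CSOVO, and only the weights have changed.

> **Algorithm 2: Iterated Cost-sensitive One-versus-one (ICSOVO)**
>
> 1. For $t=1,\dots,T$ and each pair of classes, train a binary classifier on the examples $(\mathbf x,b,w_t(a,b))$ given by (3). Call the resulting family $g^t$.
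> 2. Return the classifier $\hat g$ that applies Algorithm 1 to $\bar q(\mathbf x)=\frac1T\sum_{t=1}^Tg^t(\mathbf x)$.

There are at most $K-1$ different sets $J_u$, so all the integrals are finite sums.

### 4.3. Theoretical Guarantee

Let $\mathcal D_t^{(i,j)}$ be the distribution of the weighted binary example that (3) creates from $\mathcal D_c$, with the earlier families held fixed. Define

$$S_t(h)=\sum_{i<j}E\big(h^{(i,j)},\mathcal D_t^{(i,j)}\big),\qquad\Lambda_t=\mathbb E\sum_j\sum_{k\ne y}\mu_t(j,k).$$

We have $0\le\Lambda_t\le R$. The expected total weight of round $t$, summed over all pairs, is $R+\Lambda_t\le2R$.

**Theorem 8 (main theorem)** *Whatever families $g^1,\dots,g^T$ the binary learners return,*

$$E(\hat g,\mathcal D_c)\le\frac{\rho_K}{T}\sum_{t=1}^T\big(S_t(g^t)-\Lambda_t\big)+4R\sqrt{\frac{\ln K}{T}}.\tag{4}$$

*Furthermore, for every pairwise family $h$,*

$$E(\hat g,\mathcal D_c)\le\rho_K\Big(U(h)+\frac1T\sum_{t=1}^T\big(S_t(g^t)-S_t(h)\big)\Big)+4R\sqrt{\frac{\ln K}{T}}.\tag{5}$$

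**Proof** We first express the binary errors through $\mu_t$. For any family $f$ and any $j\ne k$, suppressing $\mathbf x$,

$$f_{ky}-f_{kj}=f_{jk}+[\![k\ne y]\!]\,(f_{ky}-1).$$

Multiply by $\mu_t(j,k)$ and sum. Whenever $\mu_t(j,k)>0$, the target of $\{j,k\}$ is $k$. Thus (3) gives

$$\sum_{j,k}\mu_t(j,k)(f_{ky}-f_{kj})=\sum_{(a,b)}w_t(a,b)f_{ab}-\sum_j\sum_{k\ne y}\mu_t(j,k).$$

Since $f_{ab}$ indicates a mistake on the pair $(a,b)$, taking expectations yields

$$\mathbb E\sum_{j,k}\mu_t(j,k)(f_{ky}-f_{kj})=S_t(f)-\Lambda_t.\tag{6}$$

Next, fix an example and a level $u$. Put $z_t(j,k)=g^t_{ky}(\mathbf x)-g^t_{kj}(\mathbf x)\in[-1,1]$, and let $Z_t$ be the normalizing constant of $\lambda_t^u$. Hoeffding's lemma states that $\ln\mathbb E e^{\eta X}\le\eta\,\mathbb EX+\eta^2/2$ for $X\in[-1,1]$. Hence

$$\ln Z_{t+1}-\ln Z_t\le\eta\langle\lambda_t^u,z_t\rangle+\eta^2/2.$$

Also $Z_1\le K^2$. Keeping only the largest term of $Z_{T+1}$ gives $\ln Z_{T+1}\ge\eta T\phi(\bar q(\mathbf x);y,J_u)$. Summing over $t$ and dividing by $\eta T$, we obtain

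$$\phi(\bar q(\mathbf x);y,J_u)\le\frac1T\sum_t\langle\lambda_t^u,z_t\rangle+\frac{2\ln K}{\eta T}+\frac\eta2.$$

The last two terms add up to $2\sqrt{\ln K/T}$. Integrate over $u$, take the expectation over examples, and apply (6) with $f=g^t$. The result is

$$\mathbb E\,\Phi(\bar q(\mathbf x);y,\mathbf c)\le\frac1T\sum_t\big(S_t(g^t)-\Lambda_t\big)+2R\sqrt{\frac{\ln K}{T}}.$$

Corollary 6 and $\rho_K\le2$ now prove (4).

Finally, an average is at most a maximum, so

$$\sum_{j,k}\lambda_t^u(j,k)\big(h_{ky}(\mathbf x)-h_{kj}(\mathbf x)\big)\le\phi(h(\mathbf x);y,J_u).$$

Integrating and using (6) and Corollary 6 gives $S_t(h)-\Lambda_t\le U(h)$. Substituting $-\Lambda_t\le U(h)-S_t(h)$ into (4) proves (5). ■

**Corollary 9**

*(a) If every binary learner minimizes its expected weighted error over $\mathcal H^{(i,j)}$, then*

$$E(\hat g,\mathcal D_c)\le\rho_K\inf_{h\in\mathcal H}U(h)+4R\sqrt{\ln K/T}.$$

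*(b) For arbitrary learners, let $\epsilon_t=S_t(g^t)/(R+\Lambda_t)$ be the weighted error rate of round $t$, and let $\bar\epsilon$ be its average over the rounds. Then*

$$E(\hat g,\mathcal D_c)\le R\big(\rho_K\bar\epsilon+4\sqrt{\ln K/T}\big).$$

**Proof** For (a), use $S_t(g^t)\le S_t(h)$ in (5). For (b), use $S_t(g^t)-\Lambda_t=\epsilon_tR-(1-\epsilon_t)\Lambda_t\le\epsilon_tR$ in (4). ■

The guarantee also holds for learning from samples. Appendix A proves the following version.

**Corollary 10** *Let the costs lie in $[0,1]$, and let every $\mathcal H^{(i,j)}$ have VC dimension at most $d$, where $d\ge1$. Suppose that each round minimizes the empirical weighted errors on $n\ge d$ fresh examples, shared by all pairs. Then, in expectation over the training examples, the cost of $\hat g$ is at most*

$$\rho_K\inf_{h\in\mathcal H}U(h)+4\sqrt{\frac{\ln K}{T}}+8K\sqrt{\frac{d\ln(en/d)}{n}}.$$

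### 4.4. Sibling Algorithms

For costs in $[0,1]$, the total weight that CSOVO gives one example can reach $\lfloor K^2/4\rfloor$. For WAP it can reach $K-1$, and for APFT it can also be of order $K$. These totals are the source of their factors of order $K^2$ and $K$ in front of the binary error rate. Corollary 9(b) has a factor below 2, at the price of more rounds and an additive term.

For regular classification, constant factors were already known. Error-correcting tournaments attain 5.5 at logarithmic depth and approach 3 at larger depth (Beygelzimer et al., 2009). The link between reweighting, hinge losses and rounding is also well developed in that setting (see Gopalan et al., 2026). The main addition here is (5). It allows arbitrary costs, has the optimal factor, and depends neither on the ratios between nonzero costs nor on mistakes that create no expensive rival.

Filter trees and error-correcting tournaments also bound the regret relative to the Bayes classifier, with no additive term. Like Lin's theorem, ours makes no such claim. Nor do we claim that ICSOVO is better on every distribution. The next section compares what the algorithms can guarantee.

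## 5. Lower Bounds

We allow any reduction that accesses the features only through its binary classifiers.

**Definition 11 (pairwise reduction)** *In each round, a $T$-round pairwise reduction creates finitely many binary tasks of finite expected weight, each attached to a pair of classes. The binary label and weight of an example are possibly randomized functions of $y$, $\mathbf c$, and the predictions at $\mathbf x$ of classifiers from earlier rounds. The final prediction is a possibly randomized function of all binary predictions at $\mathbf x$.*

*An exact learner returns any minimizer of the expected weighted error over the class $\mathcal H^{(i,j)}$ of that pair. The reduction has guarantee $(\rho,\delta)$ if its cost is at most $\rho U(h)+\delta$ for all distributions with costs in $[0,1]$, all finite classes, all exact learners and all ranked $h\in\mathcal H$.*

CSOVO and WAP use one round, and APFT uses one round per level of its tree. ICSOVO has guarantee $(\rho_K,4\sqrt{\ln K/T})$. Requiring the guarantee only for ranked families makes the lower bounds stronger.

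We hide a good family behind decoys that perform equally well on every task of the current round. Revealing hypotheses one round at a time is also the idea behind lower bounds for parallel boosting (Karbasi and Larsen, 2024).

**Lemma 12 (decoys)** *Let $(y,\mathbf c,H,G)$ have finite support, where $H$ and $G$ are zero-one comparison matrices with $\mathbb E[H\mid y,\mathbf c]=\mathbb E[G\mid y,\mathbf c]$. Given $(y,\mathbf c)$, draw $H$ and copies $G^1,\dots,G^T$ of $G$ independently. There are a task with these labels and costs, finite classes, a family $h\in\mathcal H$ with $h(\mathbf x)=H$, and an exact learner, such that every $T$-round reduction predicts by a randomized function of $(G^1,\dots,G^T)$.*

**Proof** Let $\mathbf x=(H,G^1,\dots,G^T)$. Let $\mathcal H^{(i,j)}$ consist of the $T+1$ classifiers that read the $(i,j)$ entry of one of these matrices. The learner returns the first minimizer in the order $G^1,\dots,G^T,H$.

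Suppose that the classifiers returned before round $t$ read only $G^1,\dots,G^{t-1}$. The labels and weights in round $t$ then depend only on $(y,\mathbf c,G^1,\dots,G^{t-1})$ and independent coins. Given these variables, the entries $G^t_{ij},\dots,G^T_{ij},H_{ij}$ have the same distribution. The corresponding classifiers therefore have the same weighted error. So the first minimizer reads one of $G^1,\dots,G^t$, and induction completes the proof. ■

### 5.1. ICSOVO versus All Pairwise Reductions

**Theorem 13 (optimality)** *Suppose that a $T$-round pairwise reduction has guarantee $(\rho,\delta)$.*

*(a) For every $K\ge2$ and every $T$, we have $\rho\ge2-2/K-2\delta$.*

*(b) If $\rho\le2$ and $0<\delta\le1/4$, then $T\ge\ln(K\delta^2)/(16\delta^2)$.*

*(c) If $K\ge5$, then $\rho\ge(1-2\delta)(K/4)^{1/T}$.*

**Proof** Take regular classification costs and a uniform $y$. Choose $0<\beta<1$ and $\beta\le\alpha\le1$, and put $\gamma=(1-\alpha+\beta)/2$.

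Let $H$ order the labels other than $y$ uniformly at random. It puts $y$ last with probability $\gamma$, and first otherwise. Thus $U(h)=\gamma$.

To draw $G$, form a set $A$ that contains $y$ with probability $\alpha$ and each other label with probability $\beta$, all independently. Members of $A$ beat nonmembers, and fair coins decide the remaining pairs. Under both $H$ and $G$, each $j\ne y$ beats $y$ with probability $\gamma$, and all other comparisons are fair. By Lemma 12, the prediction is a randomized function of $T$ conditionally independent copies of $A$.

Let $P_0$ be the law of these sets when every label is included with probability $\beta$. Let $L_\ell$ be the likelihood ratio, with respect to $P_0$, of their law given $y=\ell$. By independence,

$$\mathbb E_0L_\ell^2=\kappa^T,\qquad\text{where }\kappa=\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}.$$

The probability of predicting $y$ is at most

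$$\frac1K\,\mathbb E_0\max_\ell L_\ell\le\frac1K\Big(\sum_\ell\mathbb E_0L_\ell^2\Big)^{1/2}=\sqrt{\kappa^T/K}.$$

The guarantee therefore implies

$$\rho\gamma+\delta\ge1-\sqrt{\kappa^T/K}.\tag{7}$$

For (a), take $\alpha=\beta=1/2$. The sets are independent of $y$, so the success probability is exactly $1/K$. Hence $\rho/2+\delta\ge1-1/K$.

For (b), take $\beta=1/2$ and $\alpha=1/2+2\delta$. Then $\gamma=1/2-\delta$ and $\kappa=1+16\delta^2$. Inequality (7) gives $K\delta^2\le\kappa^T\le e^{16\delta^2T}$.

For (c), take $\alpha=1$ and $\beta=(4/K)^{1/T}$. Then $\gamma=\beta/2$ and $\kappa^T=K/4$. Inequality (7) gives $\rho\beta/2+\delta\ge1/2$. ■

By (a), no reduction with a vanishing additive term improves the factor $\rho_K$. ICSOVO reaches the additive term $\delta$ in $\lceil16\ln K/\delta^2\rceil$ rounds. By (b), at least $\ln K/(32\delta^2)$ rounds are necessary when $\delta\le1/4$ and $K\ge\delta^{-4}$. By (c), no one-round reweighting of CSOVO, with any decoder, has a factor $o(K)$ for a fixed $\delta<1/2$.

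### 5.2. ICSOVO versus CSOVO, WAP and APFT

With general costs, the separation from the earlier algorithms is not bounded by any factor.

**Theorem 14 (separation)** *For every $K\ge3$ and $T\ge1$, there are a task with zero-one costs, finite classes containing a ranked family with $U(h)=0$, and an exact learner, on which every $T$-round pairwise reduction has cost at least $2^{-T}/3$.*

**Proof** Draw $y$ uniformly from $\{1,2,3\}$, and let $j=y+1$ and $k=y+2$ cyclically in this set. The labels $y$ and $k$ cost 0, and all others cost 1. In both $H$ and $G$, the labels $4,\dots,K$ come last in a fixed order.

On the first three labels, let $H$ be the order $(k,y,j)$ or $(y,j,k)$, listed from the top, with equal probability. No label of cost 1 precedes $y$, so $U(h)=0$. Let $G$ be, with equal probability, the order $(y,k,j)$ or the cycle in which 1 beats 2, 2 beats 3 and 3 beats 1.

Under both $H$ and $G$, the label $y$ always beats $j$, and the other two comparisons are fair. So Lemma 12 applies. With probability $2^{-T}$, independently of $y$, every $G^t$ is the cycle. On this event the prediction is independent of $y$, and its expected cost is at least $1/3$. ■

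Fix the instance with $K=3$ and $T=2$. CSOVO, WAP and APFT each use at most two rounds, so each has cost at least $1/12$. On the same instance and with the same learner, the cost of ICSOVO tends to zero as its number of rounds grows.

### 5.3. Rival Cost versus Voting Cost

One might hope to replace $U(h)$ by the smaller quantity $E(g_h,\mathcal D_c)$. No pairwise reduction can do so, with any factor.

**Proposition 15** *For every $K\ge3$ and $T\ge1$, there are a task, finite classes containing a ranked family with $E(g_h,\mathcal D_c)=0$, and an exact learner, on which every $T$-round pairwise reduction has cost $1-2/K$.*

**Proof** Draw two distinct labels $y$ and $k$ uniformly. They cost 0, and all others cost 1. Take the order with $y$ first, $k$ last and the other labels sorted by index. Let $H$ be this order or its reverse, with equal probability. Its top label always costs 0, yet every comparison is fair given $(y,\mathbf c)$. Lemma 12 thus applies with a matrix $G$ of independent fair coins. The prediction is then independent of $\mathbf c$. ■

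## 6. Conclusion

We replaced the sum over all pairs in the CSOVO guarantee by the rival cost, which charges at most two pairwise mistakes per example. The algorithm keeps the binary labels of CSOVO, adapts the weights over several rounds, and decodes by lottery pivoting. Its factor $2-2/K$ is optimal among pairwise reductions, and so is the order of its round count for large $K$.

ICSOVO trains $T$ times as many classifiers as CSOVO and solves up to $K$ linear programs per prediction. Reducing this work and evaluating the algorithm on real data remain open.

## Appendix A. Proof of Corollary 10

We use three standard facts, under the usual measurability assumptions (Mohri et al., 2018, Chapter 3).

- By symmetrization, the expected supremum of true minus empirical loss is at most twice the Rademacher complexity of the loss class.
- By Massart's lemma, $M$ vectors in $\mathbb R^n$ of Euclidean norm at most $r$ have Rademacher complexity at most $r\sqrt{2\ln M}/n$.
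- By Sauer's lemma, a class of VC dimension at most $d$ has at most $(en/d)^d$ patterns on $n\ge d$ points.

**Proof** Fix $h\in\mathcal H$ and a round $t$, and condition on the earlier rounds. The fresh examples give an i.i.d. sample from each $\mathcal D_t^{(i,j)}$. Let $w_{ij}$ be the weight under this distribution, and put $v=d\ln(en/d)$.

The empirical error of $h^{(i,j)}$ is unbiased and is at least that of the learned classifier. So the expected excess error of the learned classifier over $h^{(i,j)}$ is at most the expected supremum of true minus empirical error. By the three facts and Jensen's inequality, this is at most $2\sqrt{2v\,\mathbb E[w_{ij}^2]/n}$.

On every example, $\sum_{i<j}w_{ij}\le2c_{\max}\le2$, so $\sum_{i<j}\mathbb E[w_{ij}^2]\le4$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[S_t(g^t)-S_t(h)\big]\le2\sqrt{\frac{2v}{n}}\sqrt{4\binom K2}\le4K\sqrt{\frac vn}.$$

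Take expectations in (5), use $R\le1$ and $\rho_K\le2$, and take the infimum over $h$. ■
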